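# On Independence-Preserving Transformations between Probability and Spohnian Disbelief Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether uncertain knowledge can be moved between probability and Spohn's calculus without changing its conditional independences. We find a law of independence that holds for all Spohnian disbelief functions and fails for strictly positive probabilities. The failure is as large as it can be. Every positive distribution has an extension by thirteen variables such that any disbelief function that keeps the independences of the extension makes all the original variables mutually independent. Together with an example of Studený, this shows that neither calculus contains the independence structures of the other. We then prove that it is undecidable whether a given positive distribution has a Spohnian counterpart with exactly the same independences. The reverse problem is also undecidable.

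## 1 Introduction

Spohn's disbelief functions [12] represent beliefs that are deductively closed, and they can be propagated by the same local computations as probabilities. Giang and Shenoy [3] therefore proposed that an expert system should be able to change calculus during its work. They gave transformations in both directions that respect the order of propositions and are consistent with conditioning. Local computation, however, rests on conditional independence. We ask whether any transformation can respect that as well.

Let $N$ be a finite set of variables, each with a finite frame, and let $\Omega_S$ be the set of configurations of $S\subseteq N$. A *disbelief function* $\delta$ maps $\Omega_N$ to the non-negative integers and has minimum $0$. Its values are finite, so the matching probability distributions are the strictly positive ones. All distributions below are strictly positive.

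We use one notation for both calculi. A *valuation* $\varphi$ is one of the following.

- A probability distribution. Then $\oplus$ is addition and the *scalars* are the positive reals.
- A function $2^{-\delta}$. Then $\oplus$ is maximization and the scalars are the integer powers of $2$.

Marginals $\varphi_S$ are formed with $\oplus$, and conditionals by division. Juxtaposition of sets denotes union. For disjoint sets, $A\perp B\mid C$ means
$$\varphi_{ABC}\,\varphi_C=\varphi_{AC}\,\varphi_{BC}.$$
Let $I(\varphi)$ be the set of such statements that hold in $\varphi$. Two valuations of different kinds on the same variables are *counterparts* if they have the same set $I$. Their frames may differ.

In both calculi $I(\varphi)$ satisfies the graphoid rules [6, 10]. Spohn [13] compared the two lists of known laws. Studený [14, 15] showed that neither calculus has a finite axiomatization, and that some probabilistic laws fail for disbelief functions. Hannula [5] treats independence over general semirings. To our knowledge, it has remained open whether every positive distribution has a Spohnian counterpart.

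Section 2 answers this question negatively. Section 3 prepares the reverse direction. Section 4 shows that the existence of a counterpart is undecidable in both directions. The closest earlier undecidability results are those of Li [8] and of Kühne and Yashfe [7]. They concern implication within probability theory and rely on zero probabilities.

We need a few standard facts. The set $I(\varphi)$ is determined by its *elementary* statements $i\perp j\mid K$, where the *ends* $i,j$ are single variables. The *support* of this statement is $\{i,j\}\cup K$. For positive functions, write $f\sim_{ij}g$ if $f/g$ is a function free of $i$ times a function free of $j$. Then
$$i\perp j\mid K\iff\varphi_{ijK}\sim_{ij}1 .$$

The *product* of two valuations of the same kind gives each variable a pair of values, one from each factor, the two factors being independent. An independence statement holds in the product if and only if it holds in both factors (see [15]). The same is true of a relation $\sim_{ij}$ between products of marginals.

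For $|D|\ge2$, the *parity valuation* $\pi_D$ has binary frames and is proportional to $2^{-(\sum_{l\in D}x_l\bmod 2)}$. It violates every elementary statement with support $D$. Its marginal on any set not containing $D$ is constant.

Finally, to add a *child* $U$ of $T\subseteq N$ is to multiply $\varphi$ by a scalar-valued kernel $k(u\mid x_T)$ with $\bigoplus_u k(u\mid x_T)=1$.

## 2 From Probability to Spohnian Disbelief

**Definition 1 (Principle of independence preservation)** *A transformation $T$ from distributions to disbelief functions preserves independence if $I(p)\subseteq I(T(p))$ for all $p$.*

The transformation that always returns $\delta=0$ satisfies this principle, but it loses every dependence. We show that such a loss cannot be avoided.

Let $W$ be a set of variables, $Y=\{Y_1,Y_2\}$, $Z=\{Z_1,Z_2\}$, and $T_{ij}=WY_iZ_j$. Put
$$\Lambda(w,y,z)=\frac{\varphi(y,z\mid w)}{\prod_{i,j}\varphi(y_i,z_j\mid w)^2}=\frac{\varphi_{WYZ}\,\varphi_W^{7}}{\prod_{i,j}\varphi_{T_{ij}}^2}.\tag{1}$$

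**Lemma 1** *Let $\varphi$ be Spohnian, with $W\perp Y$ and $W\perp Z$. If $\Lambda=\lambda(w)\alpha(y)\beta(z)$ with positive factors, then $\lambda$ is constant.*

**Proof:** Fix $w$ and consider the pairs $(y,z)$ with $\varphi(y,z\mid w)=1$. At such a pair every $\varphi(y_i,z_j\mid w)$ is also $1$, so $\lambda(w)\alpha(y)\beta(z)=1$. By the two independences, these pairs project onto $\{y:\varphi_Y(y)=1\}$ and onto $\{z:\varphi_Z(z)=1\}$.

Let $\alpha_*$ be the minimum of $\alpha$ on the first set, and $\beta^*$ the maximum of $\beta$ on the second. Neither depends on $w$. A pair with $\alpha(y)=\alpha_*$ gives $\lambda(w)\alpha_*\beta^*\ge1$. A pair with $\beta(z)=\beta^*$ gives the opposite inequality. ∎

Now take eight more variables $U_{ijk}$, where $i,j,k\in\{1,2\}$. Each of the following conditions is a conjunction of independence statements.

I1 $\quad W\perp Y$ and $W\perp Z$.

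I2 $\quad$ Given $T_{ij}$, the variable $U_{ijk}$ is independent of all the other variables jointly.

I3 $\quad$ Given $U_{ijk}$, the variables of $T_{ij}$ are mutually independent.

I4 $\quad$ Given all eight $U_{ijk}$, the variables of $WYZ$ are mutually independent.

**Theorem 1** *If a disbelief function satisfies I1–I4, then the variables of $W$ are mutually independent.*

**Proof:** Call a function *separable* if it is a product of functions of one variable each. By I2, for $x\in\Omega_{WYZ}$,
$$\varphi(x,u)=\frac{\varphi_{WYZ}(x)}{\prod_{i,j}\varphi_{T_{ij}}(x)^2}\ \prod_{i,j,k}\varphi(x_{T_{ij}},u_{ijk}).\tag{2}$$
Fix $u$. By I3 and I4, the fraction in (2) is separable. Write it as $f(w)\alpha(y)\beta(z)$ with $f$ separable. Then $\Lambda=\varphi_W^7f\alpha\beta$, and Lemma 1 shows that $\varphi_W^7f$ is constant. Hence $\varphi_W$ is separable. ∎

To show that probability does not obey this law we need two lemmas. The first is a version of the familiar device of representing a potential by an observed child [10].

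**Lemma 2** *In either calculus, let $g$ be a scalar-valued function on $\Omega_T$. There is a kernel $k(u\mid x)$ that, for each $u$, equals $g(x)$ times a separable function of $x$.*

**Proof:** Let $u$ range over $\Omega_T$, and let $|u-x|$ count the coordinates in which $u$ and $x$ differ. For a small scalar $\eta$ we can solve
$$\bigoplus_u m(u)\,\eta^{|u-x|}=1/g(x)$$
in scalars $m(u)$. For maximization, take $m=1/g$. For addition, the matrix of the system tends to the identity as $\eta\to0$, so the solution tends to $1/g>0$. Put $k(u\mid x)=g(x)m(u)\eta^{|u-x|}$. ∎

The second lemma uses the sign pattern of the CHSH inequality [2]. For $y_i,z_j\in\{\pm1\}$, let $e_{ij}=y_iz_j$, except that $e_{22}=-y_2z_2$. Let $\tau=(\sqrt5-2)^{1/2}$, so that $\tau<1/2$ and $\tau^4=1-4\tau^2$. For $\theta\in\{0,1\}$ put
$$p_\theta(y,z)=\frac1{16}\Big(1+\theta\tau\sum_{i,j}e_{ij}\Big).$$

**Lemma 3** *$p_\theta$ is a positive distribution with uniform marginals on $Y$ and on $Z$, and*
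$$\frac{p_\theta(y,z)}{\prod_{i,j}p_\theta(y_i,z_j)^2}=4^6\gamma^{-\theta},\qquad\gamma=40\sqrt5-88\approx1.4427 .$$

**Proof:** The case $\theta=0$ is clear, so let $\theta=1$. The four signs $e_{ij}$ have product $-1$. Thus three of them have a common value $\chi$ and the fourth is $-\chi$. Hence $p_1=(1+2\tau\chi)/16>0$.

The marginals on $Y$ and on $Z$ are uniform, and $p_1(y_i,z_j)=(1+\tau e_{ij})/4$. Finally,
$$\prod_{i,j}(1+\tau e_{ij})^2=(1-\tau^2)^2(1+\tau\chi)^4=2(1-\tau^2)^2(1+\tau^2)\,(1+2\tau\chi),$$
because $1+6\tau^2+\tau^4=2(1+\tau^2)$. The constant in front is $\gamma$. ∎

**Theorem 2** *Every positive distribution $p$ on $N$ is the marginal of a positive distribution $\hat p$, with thirteen more variables, that has the following property. In every disbelief function $\delta$ with $I(\hat p)\subseteq I(\delta)$, on any finite frames, the variables of $N$ are mutually independent.*

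**Proof:** Add a variable $W_0$ with frame $\Omega_N$, and let $W=N\cup\{W_0\}$. For $w=(x,w_0)$, put $\theta(w)=0$ if $x=w_0$ and $\theta(w)=1$ otherwise. For a large integer $n$, the system
$$\sum_{w_0}\nu(w_0)\,\gamma^{-n\theta(x,w_0)/7}=p(x)$$
has a positive solution $\nu$, since its matrix is close to the identity. Define $\hat p_W(w)=\nu(w_0)\gamma^{-n\theta(w)/7}$.

Given $w$, let $(Y,Z)$ consist of $n$ independent draws from $p_{\theta(w)}$. By Lemma 3, I1 holds and $\Lambda=4^{6n}\gamma^{-n\theta(w)}$. So the fraction in (2) is $\Lambda/\hat p_W^7=4^{6n}\nu(w_0)^{-7}$, which is separable.

Add each $U_{ijk}$ as a child of $T_{ij}$, using Lemma 2 with $g=1/\hat p_{T_{ij}}$. Then I2 and I3 hold by construction, and I4 follows from (2). Now apply Theorem 1 to $\delta$. ∎

**Example:** Let $W=\{A,B\}$ have frames $\{0,1\}$. Take $n=1$, $\theta=ab$, and $\hat p_W\propto\gamma^{-ab/7}$.

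| $(a,b)$ | $\theta$ | $\hat p(a,b)$ |
|---|---|---|
| (0,0), (0,1), (1,0) | 0 | 0.2532 each |
| (1,1) | 1 | 0.2403 |

The fraction in (2) is then constant. So the same construction gives a positive distribution on fourteen variables that satisfies I1–I4 and in which $A$ and $B$ are dependent. It has no Spohnian counterpart.

## 3 From Spohnian Disbelief to Probability

In this direction an obstacle is already known. The four-variable theory of Matúš [9] contains the probabilistic law
$$A\perp B\mid C,\quad A\perp B\mid C',\quad C\perp C'\mid A,\quad C\perp C'\quad\Longrightarrow\quad A\perp B.\tag{3}$$
We shall need a form of (3) whose conclusion cannot be read off from $I(\varphi)$.

**Definition 2 (Bridge)** *Fix variables $A$ and $B$. A variable $C$ is a bridge if $\varphi_{ACB}\sim_{AC}\varphi_{AC}$ and $\varphi_{ACB}\sim_{CB}\varphi_{CB}$. For any variable $C$ we put*
$$\psi^C(a,b)=\bigoplus_c\varphi(a,c)\,\varphi(b\mid c).$$

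If $A\perp B\mid C$, then $C$ is a bridge and $\psi^C=\varphi_{AB}$. In general, $\psi^C$ is the part of the dependence that passes through the bridge, in the following sense.

**Lemma 4** *In either calculus, if $C$ is a bridge then $\varphi_{AB}\sim_{AB}\varphi_{ACB}\,\psi^C$.*

**Proof:** Let $\rho=\varphi_{ACB}\varphi_C/(\varphi_{AC}\varphi_{CB})$. The ratio $\rho(a,c,b)/\rho(a,c',b)$ depends on neither $a$ nor $b$, so $\rho=d(a,b)t(c)$. Marginalization gives
$$\bigoplus_b\varphi(b\mid c)\rho(a,c,b)=1,\qquad\bigoplus_a\varphi(a\mid c')\rho(a,c',b)=1.$$
Hence $\bigoplus_{a,b}\varphi(a\mid c')d(a,b)\varphi(b\mid c)$ equals both $1/t(c)$ and $1/t(c')$. We may therefore take $t=1$. Then $\varphi_{AB}=d\,\psi^C$ and $\varphi_{ACB}\sim_{AB}d$. ∎

**Lemma 5** *Let $\varphi$ be probabilistic, with $C\perp C'\mid A$ and $C\perp C'$. If $\psi^C\sim_{AB}\psi^{C'}$, then $\psi^C\sim_{AB}1$.*

**Proof:** Both $\psi^C$ and $\psi^{C'}$ have marginals $\varphi_A$ and $\varphi_B$. Their log-ratio is a function of $a$ plus a function of $b$. So $\sum(\psi^C-\psi^{C'})\log(\psi^C/\psi^{C'})=0$, which forces $\psi^C=\psi^{C'}=:\psi$. The two independences now give
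$$\sum_a\varphi(a)\,\psi(b\mid a)^2=\sum_{c,c'}\varphi(c,c')\,\varphi(b\mid c)\,\varphi(b\mid c')=\varphi(b)^2 .$$
Thus $\psi(b\mid a)$, as a function of $a$, has variance zero. ∎

**Example:** Consider the following disbelief function on four binary variables.

| $(c,c')$ | $a=0,\ b=0$ | $a=0,\ b=1$ | $a=1,\ b=0$ | $a=1,\ b=1$ |
|---|---|---|---|---|
| (0,0) | 0 | 1 | 2 | 3 |
| (0,1), (1,0) | 1 | 1 | 2 | 3 |
| (1,1) | 2 | 2 | 2 | 2 |

Here $\delta(b\mid a,c)=b(1-c)$, and likewise for $c'$. Also $\delta(c,c'\mid a)=(1-a)(c+c')$ and $\delta(c,c')=c+c'$. So the premises of (3) hold. The column minima are $0,1,2,2$, so $A$ and $B$ are dependent.

## 4 Transformations and Computability

Since counterparts need not exist, one would like a system to recognize the cases in which they do. We show that no algorithm can. Probabilities will lie in the fixed number field $\mathbb Q(\tau)$, so they have exact finite descriptions.

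The difficulty is that a counterpart must match *every* independence statement. Our first lemma imposes algebraic conditions on a valuation while controlling all of its statements.

**Definition 3 (Equations)** *An equation $E$ is a relation $\prod_a\varphi_{T_a}\sim_{ij}\prod_b\varphi_{T'_b}$. Its terms $T_a,T'_b$ contain $i$ and $j$ and may be repeated. Let $N_E$ be their union. A valuation is rich for $E$ if it violates every elementary statement whose support contains a term and lies in $N_E$.*

For probabilities, these are linear constraints on marginal log-linear parameters [1].

**Lemma 6** *From a finite set $\mathcal E$ of equations on $N$ one can compute a set $N^*\supseteq N$ and a set $\Sigma$ of independence statements on $N^*$ such that the following hold.*

*(a) Every valuation that satisfies $\Sigma$ satisfies $\mathcal E$.*

*(b) From a valuation $\varphi$ on $N$ that satisfies $\mathcal E$ and is rich for it, one can compute a valuation $\varphi^*$ on $N^*$ of the same kind that satisfies $\Sigma$. Its statements on $N$ are exactly $I(\varphi)$. Its other elementary statements depend only on $N$ and $\mathcal E$.*

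**Proof:** For each equation $E$ we build a bipartite graph. Each side has one vertex $v$ for each term on that side of $E$, with $T_v$ equal to the term. Each side also has two *extra* vertices with $T_v=N_E$. Two vertices on opposite sides are joined if at least one of them is extra. Any two edges at a vertex then lie on a 4-cycle.

For an edge $e=vv'$, put $T_e=T_v\cap T_{v'}$ and introduce a new variable $U_e$. Let $S_v=T_v\cup\{U_e:e\ni v\}$. The set $\Sigma$ contains, for all $v$ and all $e\ni v$,
$$U_e\perp S_v\setminus(T_e\cup\{U_e\})\mid T_e\qquad\text{and}\qquad i\perp j\mid S_v\setminus\{i,j\}.$$
We call the second statement the *test* at $v$. Write $k_e=\varphi(u_e\mid x_{T_e})$. Given the statements of the first type, the test says
$$\varphi_{T_v}\prod_{e\ni v}k_e\sim_{ij}1.\tag{4}$$
Multiply (4) over the left vertices and divide by the product over the right vertices. All $k_e$ and all extra marginals cancel, and $E$ remains. This proves (a).

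*An extension.* For (b), we first solve (4) with scalar-valued functions $g_e$ on $\Omega_{T_e}$ in place of $k_e$. At a term vertex $v$, put $1/\varphi_{T_v}$ on one edge and $1$ on the other. The four extra vertices form a cycle. Put $1$ on one of its edges and solve (4) at three vertices in turn along the remaining path. At the fourth vertex, (4) follows from $E$.

Now add each $U_e$ as a child of $T_e$, using Lemma 2 with $g=g_e$. The result $\varphi^+$ satisfies $\Sigma$.

*Removing accidental statements.* Call a valuation *admissible* if it satisfies $\Sigma$ and $I(\varphi)$. Call an elementary statement *forced* if it is a test, or if its support lies in some $S_v$ and it has the form $U_e\perp y\mid K$ with $T_e\subseteq K$. Forced statements follow from $\Sigma$.

We show that every unforced statement $x\perp y\mid K$ involving a new variable fails in some admissible valuation. The product of $\varphi^+$ with these valuations is then the required $\varphi^*$.

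A *noisy copy* of a quantity is a child that has relative weight $1$ on the true value and a small scalar $\eta$ on each other value. We use two constructions.

- In a *simple* valuation, the old variables are independent uniform bits and the new ones are children, constant unless specified. It is admissible if (4) holds.
- In any admissible valuation, we may *append* to $U_e$ separate noisy copies of variables in $T_e$. This preserves admissibility. As $\eta\to0$, a marginal with copies in place of the originals tends to the marginal with the originals. So a violated statement stays violated under this replacement when $\eta$ is small.

Let $D$ be the support of the statement. If $D$ lies in no $S_v$, use $\pi_D$. Assume from now on that $D\subseteq S_v$.

*Case 1: the ends are $i$ and $j$.* Some $U_e$ lies in $K$. Suppose that $K$ omits $U_{e'}$ for some $e'\ni v$. Take a 4-cycle through $e$ and $e'$, and a function $g(x_i,x_j)\not\sim_{ij}1$. In a simple valuation, give the edges of the cycle the kernels of Lemma 2 for $g$ and $1/g$ alternately. Then (4) holds and the statement fails.

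Otherwise, since the statement is not a test, some $m\in T_v$ lies outside $D$. Choose $e\ni v$ with $T_e=T_v$. In a simple valuation, let $U_e$ consist of noisy copies of $x_i+x_m$ and $x_m+x_j$ modulo 2. Then $k_e\sim_{ij}1$, so (4) holds. Eliminating $m$ leaves weight $1\oplus\eta^2$ or $\eta\oplus\eta$, according to the parity of $x_i+x_j$. So the statement fails.

*Case 2: the ends are another pair of old variables.* If both lie in $T_e$ for some $U_e\in K$, use the simple valuation in which $U_e$ is a noisy copy of their sum modulo 2.

Otherwise let $P$ be the union of $D\cap N$ and all $T_e$ with $U_e\in K$. Then $\varphi^+_{P\cup K}\sim_{xy}\varphi_P\not\sim_{xy}1$, by richness. Append copies of the variables of $P\setminus D$ to the new variables in $K$.

*Case 3: $x=U_e$.* If $y\in T_e$, use the simple valuation in which $U_e$ is a noisy copy of $y$. If $y=U_{e'}$ and some $m\in T_e\cap T_{e'}$ is outside $K$, let both ends be noisy copies of $m$.

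Otherwise choose $m\in T_e\setminus K$ and consider $m\perp y\mid(K\cup T_e)\setminus\{m\}$. Its support lies in $S_v$ and omits $U_e$, so it is not a test. If $y=U_{e'}$, then $T_{e'}\not\subseteq K\cup T_e$. Thus it is unforced and has fewer new ends.

It therefore fails in an admissible valuation: in $\varphi^+$, by richness, if it involves no new variable, and by induction otherwise. By weak union, $T_e\setminus K\perp y\mid K$ fails there too. Append copies of $T_e\setminus K$ to $U_e$.

In each construction a suitable $\eta$ can be found by trying $1/2,1/4,\ldots$, so $\varphi^*$ is computable. ∎

Next we encode a computation by words, following Post [11]. The use of a zero element to carry word problems over to dependency problems goes back to Gurevich and Lewis [4].

Let $M$ be a deterministic Turing machine with halting states *yes* and *no*. It starts in a non-halting state $q_0$ on a blank one-sided tape, and it never leaves the left end. With end markers $L$ and $R$, its instructions become rules $qa\to bq'$ and $cqa\to q'cb$. For each non-halting $q$ and each tape symbol $c$, we add
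$$qR\to q^-\square R,\quad cq^-\to q^-c,\quad Lq^-\to Lq^+,\quad q^+c\to cq^+,\quad cq^+R\to qcR .$$
Here $\square$ is the blank and $q^\pm$ are new states. Thus the head visits $L$ after each extension of the tape.

Let $\approx$ be the congruence generated by the rules. A word is *null* if it is congruent to a word containing *yes*. Let $\mathcal G$ consist of *yes* and all nonempty contiguous subwords of the sides of rules. Let $\sigma=Lq_0R$.

**Lemma 7** *Every word in $\mathcal G$ has a finite class, and $L$ and $q_0R$ are not null. If $M$ answers yes, then $\sigma$ is null. If $M$ answers no, then $\sigma$ has a finite class and is not null.*

**Proof:** A word without a state symbol is alone in its class. A word with one state symbol admits at most one forward step, and that step does not shorten it. So two such words are congruent exactly when their forward orbits meet. Hence a finite orbit gives a finite class, and a word is null exactly when its orbit reaches *yes*.

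No word in $\mathcal G$ contains both markers, so its length grows at most once along its orbit. The orbit of $q_0R$ stops at $q_0^-\square R$. The orbit of $\sigma$ is the computation of $M$. ∎

We now define a directed graph on a set $N_0$ of variables. Its edges are labelled by words, possibly empty. Certain triples $(x,y,z)$ with edges $x\to y$, $y\to z$ and $x\to z$ are declared to be *triangles*.

To *cone* a path $x_0\to\dots\to x_n$ from a variable $P$ is to add the edges $P\to x_l$ and the triangles $(P,x_{l-1},x_l)$. The edge $P\to x_l$ is labelled by the word read along the path up to $x_l$. Call $(a,b,c)\in\mathcal G^3$ a *relation* if $ab=c$ or if $ab\to c$ is a rule.

1. Take variables $H_1,\ldots,H_5$. For $a\in\mathcal G$ and $i\ne j$, take a variable $G_{aij}$, an edge $H_i\to G_{aij}$ with empty label, and an edge $G_{aij}\to H_j$ with label $a$.
2. Put $J=G_{q_0R,2,3}$ and $B=H_3$. Cone the path $H_1\to G_{L,1,2}\to H_2\to J\to B$ from a new variable $A$.
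3. For each relation $(a,b,c)$ and distinct $i,j,k$, take a new variable $P$. From $P$, cone both $H_i\to G_{aij}\to H_j\to G_{bjk}\to H_k$ and $H_i\to G_{cik}\to H_k$. The shared edge $P\to H_k$ gets the label $c$.
4. The *inputs* of $H_i$ are the variables $G_{dli}$, together with $A$ if $i=1$. For each $P$ from step 3 and each input $X$ of its starting point $H_i$, add an edge $X\to P$ with the label of $X\to H_i$. Add the triangle $(X,P,H_i)$.

The following facts are immediate from this list.

- No pair of variables is joined in both directions.
- In each triangle, the label of $x\to z$ is congruent to the product of the other two labels.
- For fixed $x$, the triangles $(x,y,z)$ define an acyclic relation $y\prec_x z$.
- The edges with empty label form an acyclic graph, since they respect the order $A,P,H,G$.
- The only triangle containing both $A$ and $B$ is $(A,J,B)$.

Let $\Gamma$ consist of the statements $G_{\textit{yes},i,j}\perp H_j$, and of $x\perp z\mid y$ for each triangle other than $(A,J,B)$.

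**Lemma 8** *The following hold in either calculus.*

*(a) If $M$ answers yes, then $\Gamma$ implies $\psi^J\sim_{AB}1$.*

*(b) For every $M$ one can compute a valuation that satisfies $\Gamma$ and $A\perp B\mid J$, and in which the ends of an edge other than $A\to B$ are independent exactly when its label is null.*

*(c) If $M$ answers no, there is a valuation as in (b) in which $A$ and $B$ are dependent.*

**Proof:** (a) Let $\Phi_{xy}$ be the matrix of conditionals of $y$ given $x$, and multiply matrices using $\oplus$. Each triangle in $\Gamma$ gives $\Phi_{xz}=\Phi_{xy}\Phi_{yz}$. Put $[a]_{ij}=\Phi_{H_iG_{aij}}\Phi_{G_{aij}H_j}$. By step 2,
$$\Phi_{AJ}\Phi_{JB}=\Phi_{AH_1}[L]_{12}[q_0R]_{23}.$$
By steps 3 and 4, for each relation $(a,b,c)$, distinct $i,j,k$, and input $X$ of $H_i$,
$$\Phi_{XH_i}[a]_{ij}[b]_{jk}=\Phi_{XP}\Phi_{PH_k}=\Phi_{XH_i}[c]_{ik}.\tag{5}$$

The word $\sigma$ is null, and every side of a rule has length at least two. So the string $(L,q_0R)$ can be turned into a string containing *yes* by steps that merge $a,b$ into $c$, or split $c$ into $a,b$, for relations $(a,b,c)$.

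Draw the first string as a path in the plane. For each step, attach a triangular face below the current path. Join the ends of the first path by an edge above it. The graph obtained is planar and has no loops. It therefore has a proper 5-coloring, and we may call the colors of the first path $1,2,3$.

Each colored string defines a product of matrices $[a]_{ij}$, preceded by $\Phi_{AH_1}$. By (5), the steps do not change this product. The last product contains a factor $\Phi_{G_{\textit{yes},i,j}H_j}$, whose rows are equal. Hence $\Phi_{AJ}\Phi_{JB}$ has equal rows, which proves (a).

(b, c) Take the non-null words of $\mathcal G$, and for (c) also $\sigma$. Let $Q$ be the set of classes $[t]$ such that some word $tt'$ is congruent to one of these words, where $t$ and $t'$ may be empty. By Lemma 7, $Q$ is finite, and in case (b) it is computable.

A word $a$ acts on $Q$ by the partial map $[t]\mapsto[ta]$, defined when $[ta]\in Q$. Concatenation corresponds to composition, and congruent words act alike. Null words act as the empty map. The chosen words and the empty word do not. A nonempty word has no fixed point, since a fixed point would make the class of a chosen word infinite.

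Let $f_{xy}$ be the action of the label of $x\to y$. Call the pairs $(x,d)\in N_0\times Q$ *nodes*. The *successors* of $(x,d)$ are the nodes $(y,f_{xy}d)$. This relation has no cycles, because a cycle could use only empty labels. So we can give each node a positive integer $h$ that exceeds the sum of $h$ over its successors.

It suffices to construct a valuation of each kind in which every triangle satisfies $x\perp z\mid y$, and in which the ends of an edge $x\to y$ are independent exactly when $f_{xy}$ is empty.

*Probability.* Give each variable the frame $\{\pm1\}^Q$. For each edge put
$$F_{xy}=\sum_{d\in\operatorname{dom}f_{xy}}\eta^{\,h(x,d)-h(y,f_{xy}d)}\,x_d\,y_{f_{xy}d}.$$
In a triangle, the average of $F_{xy}F_{yz}$ over $y$ is $F_{xz}$. Relative to the uniform distribution, take the density
$$1+\sum_{\text{edges}}F_{xy}+\sum_{\text{triangles}}(F_{xy}F_{yz}-F_{xz}),$$
which is positive for small $\eta$. Each edge term and each triangle term averages to zero over any one of its variables. So the marginal density is $1+F_{xy}$ on an edge and $(1+F_{xy})(1+F_{yz})$ on a triangle, as required.

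*Disbelief.* Let each variable $x$ take as its value a set $\omega_x\subseteq Q$. A configuration is then a set $\omega$ of nodes. A *cluster* consists of a root $(x,d)$ and those of its successors whose variables lie in a chosen set of out-neighbors of $x$ that is downward closed under $\prec_x$. Its cost is $h(x,d)$. Single nodes are clusters. Let $\delta(\omega)$ be the least total cost of clusters whose union is $\omega$.

Extend $h$ additively to sets of nodes. We claim that on a triangle
$$\delta(\omega_x,\omega_y,\omega_z)=h(\omega_x)+h(\omega_y\setminus f_{xy}\omega_x)+h(\omega_z\setminus f_{yz}\omega_y).\tag{6}$$
The marginal is computed from the traces of clusters on the three variables. A trace whose root lies elsewhere can be replaced by single nodes at lower cost. After this replacement, every node counted in (6) must be a root. For nodes of $z$ this uses $y\prec_x z$: a cluster rooted in $x$ that reaches $z$ contains the intermediate node of $y$. This proves the inequality $\ge$.

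For the reverse inequality, root a cluster at each counted node, and let its trace follow $f_{xy}$ and $f_{yz}$ for as long as it stays in $\omega$. Such clusters exist because $\prec_x$ is acyclic.

Formula (6) gives $x\perp z\mid y$. The same argument on an edge gives $\delta(\omega_x,\omega_y)=h(\omega_x)+h(\omega_y\setminus f_{xy}\omega_x)$. So $x\perp y$ holds exactly when $f_{xy}$ is empty. ∎

**Theorem 3** *Both of the following problems are undecidable.*

*(1) Given a positive distribution $p$ with values in $\mathbb Q(\tau)$, is there a disbelief function $\delta$ on some finite frames with $I(\delta)=I(p)$?*

*(2) Given a disbelief function $\delta$, is there a positive distribution $p$ on some finite frames with $I(p)=I(\delta)$?*

**Proof:** From any $M$ we compute an instance that has a counterpart if $M$ answers no, and has none if $M$ answers yes. These two sets of machines are recursively inseparable, so the theorem follows.

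The instance will contain a dependence with two possible sources. One source is always available, but only in the given calculus. The other is supplied by Lemma 8(c). The independence statements will not reveal which source is used.

*Problem (1).* Add variables $Y_1,Y_2,Z_1,Z_2,V$ to $N_0$, and let $W=\{A,B\}$. Let $\mathcal E$ express the following conditions.

E1 $\quad J$ is a bridge.

E2 $\quad\Lambda\sim_{xy}1$ whenever $x$ and $y$ lie in different blocks among $W,Y,Z$.

E3 $\quad\varphi_{ABV}\prod_{i,j}\varphi_{T_{ij}}^2\sim_{AB}\varphi_{WYZ}\,\varphi_{AJB}^7$.

In E2 we drop from (1) the marginals that do not involve both $x$ and $y$. Condition E2 is equivalent to a factorization $\Lambda=\lambda(w)\alpha(y)\beta(z)$. Given E1 and E2, formula (1) and Lemma 4 turn E3 into
$$\varphi_{ABV}\sim_{AB}\lambda\,(\psi^J)^{-7}.\tag{7}$$

Consider the following ingredients. Variables not mentioned in an ingredient are constant in it.

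(i) A valuation from Lemma 8(b) or 8(c).

(ii) The valuations $\pi_{AB}$, $\pi_{Y_1Y_2}$ and $\pi_{Z_1Z_2}$.

(iii) For each $j$, the valuations on signs that are proportional to
$$4^{[y_1=t]}\,4^{[y_2=t]}\,\mu^{[y_1\ne y_2]},\qquad\mu=2\oplus1\oplus\tfrac12,$$
where $t$ is $z_j$, $az_j$ or $bz_j$, and brackets denote indicators.

(iv) For probability only, uniform bits $a,b$ with $(Y,Z)$ drawn from $p_{ab}$.

In (iii) we have $16\oplus4\mu=2(4\mu\oplus1)$ in both calculi. So the marginal of $(y_i,t)$ is proportional to $2^{[y_i=t]}$, and $\Lambda$ is proportional to $\mu^{[y_1\ne y_2]}$. In (iv), Lemma 3 gives $\Lambda=4^6\gamma^{-ab}$. Every ingredient therefore satisfies E2. Each also satisfies $\Gamma$, I1 and E1.

Call a set *protected* if it lies in an edge, in a triangle, in $WYZ$ or in $ABV$. Form the product of the ingredients. Add $V$ as a child of $W$, using Lemma 2, so that (7) holds. Then multiply by $\pi_{AV}$, $\pi_{BV}$ and all $\pi_D$ with $D$ unprotected. The result satisfies $\Gamma$, I1 and $\mathcal E$. We list its elementary statements.

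- None has unprotected support.
- On an edge other than $A\to B$, independence holds exactly when the label is null.
- On a triangle of $\Gamma$, we have $x\perp z\mid y$. By contraction and intersection, $x\perp y\mid z$ is equivalent to $x\perp y$, and $y\perp z\mid x$ to $y\perp z$.
- None holds within $AJB$. Here $\pi_{AB}$ excludes those with ends $A,B$. Ingredient (i) excludes the others, since $L$ and $q_0R$ are not null.
- Within $WYZ$, (ii) excludes those with both ends in one block. Ingredient (iii) excludes all others whose support meets both $Y$ and $Z$. The remaining ones follow from I1.
- Within $ABV$, only $A\perp B\mid V$ can hold. By (7), it fails if we use (iv), or if (i) comes from Lemma 8(c).

When $A\perp B\mid V$ fails, this list is the same in both calculi, and it shows that the valuation is rich for $\mathcal E$.

Let $p$ be the distribution built with Lemma 8(b) and (ii)–(iv). Our instance is the distribution $p^*$ of Lemma 6.

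If $M$ answers no, build a Spohnian valuation $\varphi$ with Lemma 8(c), (ii) and (iii). Then $I(\varphi)=I(p)$, so $I(\varphi^*)=I(p^*)$ by Lemma 6.

If $M$ answers yes, a Spohnian counterpart of $p^*$ would satisfy $\Gamma$, I1 and $\mathcal E$. Lemma 1 makes its $\lambda$ constant, and Lemma 8(a) gives $\psi^J\sim_{AB}1$. Then (7) gives $A\perp B\mid V$, which fails in $p^*$. So there is no counterpart.

*Problem (2).* Add variables $C,C',V$ to $N_0$. Let $\mathcal E$ say that $J,C,C'$ are bridges, that $\varphi_{ACB}\sim_{AB}\varphi_{AC'B}$, and that $\varphi_{ABV}\varphi_{AJB}\sim_{AB}\varphi_{ACB}$. By Lemma 4, the last two equations become
$$\psi^C\sim_{AB}\psi^{C'},\qquad\varphi_{ABV}\sim_{AB}\psi^J/\psi^C.\tag{8}$$

The ingredients are now (i), the parity valuations on $AB$, $AC$, $AC'$, $BC$ and $BC'$, and, for disbelief only, the example of Section 3. Each satisfies $\Gamma$, $C\perp C'$, $C\perp C'\mid A$, and the equations that do not involve $V$. The protected sets are the subsets of edges, of triangles, and of $ACB$, $AC'B$, $ACC'$ and $ABV$.

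Form the product, add $V$ so that (8) holds, and multiply by $\pi_{AV}$, $\pi_{BV}$ and the parity valuations on unprotected sets. The statements on $N_0$ are as before. Among the other elementary statements, only $C\perp C'$, $C\perp C'\mid A$ and possibly $A\perp B\mid V$ hold. The last one fails if we use the example or Lemma 8(c), and the valuation is then rich.

Build a Spohnian valuation $\varphi$ with Lemma 8(b) and the example. The instance is $\varphi^*$. If $M$ answers no, the probabilistic construction with Lemma 8(c), followed by Lemma 6, gives a counterpart. If $M$ answers yes, then (8), Lemma 5 and Lemma 8(a) force $A\perp B\mid V$ in any probabilistic counterpart, a contradiction. ∎

**Corollary 1** *In neither direction is there a computable bound, in terms of the given valuation, on the frames that a counterpart needs when one exists.*

**Proof:** For fixed frames, the existence of a counterpart is a sentence of Presburger arithmetic or of the theory of the real field, and both are decidable. A computable bound would contradict Theorem 3. ∎

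## 5 Summary and Conclusion

Giang and Shenoy showed that probability and Spohnian disbelief can always be exchanged without reversing the order of propositions. For conditional independence the situation is different. Each calculus has laws that the other violates. A transformation to disbelief that keeps all independences may have to erase every dependence among the variables of interest, whatever finite frames it uses and whether or not it is ordinally congruent. In neither direction can an algorithm recognize when an exact exchange is possible.

The new law comes from the feature that makes disbelief functions suitable for plain belief. When a world has disbelief zero, all of its partial descriptions have disbelief zero at once, so the ratio (1) equals one there. For probabilities, the same ratio can take different constant values in different contexts, as Lemma 3 shows.

The proof of Theorem 1 does not use integrality. It therefore also covers strictly positive possibility functions with product conditioning. Our results do not address infinite disbelief values or infinite frames, and we do not know the least number of variables in a positive distribution without a Spohnian counterpart.
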